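# Bounding the Gap Between the Degrees of Freedom of Local Polynomial Smoothers Under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

The degrees of freedom (DF) of a linear smoother $\mathbf S$ are measured by $\operatorname{tr}(\mathbf S)$ in bandwidth selection and by $\operatorname{tr}(\mathbf S^T\mathbf S)$ in variance calculations. For local polynomial regression, Zhang (2003) showed that the second never exceeds the first, and that their ratio tends to a constant under regular designs. This article determines how large the ratio can be under arbitrary designs. Consider one predictor, a fixed degree $p$, and any continuous symmetric kernel that peaks at 0 and is positive exactly on $(-1,1)$. The largest ratio over designs of size $n$ is asymptotic to $[\log n/\{2(p+1)\log\log n\}]^{1/2}$, whatever the kernel. For varying-coefficient models with $d$ unrestricted covariates, the supremum is exactly $\frac12+\frac12[n/\{d(p+1)\}]^{1/2}$. As an application, the worst-case relative bias of generalized cross-validation is found to first order. It vanishes uniformly over designs as $\operatorname{tr}(\mathbf S)/n\to0$ in the first model, but can approach 100% in the second.

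KEY WORDS: Extremal design; Generalized cross-validation; Local polynomial regression; Smoother matrix; Varying-coefficient model.

## 1. INTRODUCTION

Three notions of DF are in common use for a smoother matrix $\mathbf S$ (Buja, Hastie, and Tibshirani 1989; Hastie and Tibshirani 1990). The trace $T=\operatorname{tr}(\mathbf S)$ is the penalty in criteria such as generalized cross-validation (GCV). The quantity $V=\operatorname{tr}(\mathbf S^T\mathbf S)$ is the total variance of the fit in units of the noise variance. The combination $2T-V$ enters variance estimation and testing. Because $T$ is the cheapest to compute, the others are often inferred from it (see, e.g., Cleveland and Grosse 1991). It is therefore natural to ask how much one of them says about another.

For local polynomial regression of degree $p$ with a nonnegative kernel peaking at 0, Zhang (2003, eq. 14) proved the design-free inequalities

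$$p+1\le V\le T\le 2T-V. \tag{1}$$

A rowwise form of $V\le T$ appears in Loader (1999, chap. 2). Zhang also showed that $T/V$ tends to a constant under a fixed regular design density, obtained parallel results for varying-coefficient models, and built empirical DF formulas on these limits. McCloud and Parmeter (2021) studied the asymptotics with several predictors. The sensitivity of local polynomial variances to irregular designs was examined by Seifert and Gasser (1996).

Much less is known in the direction opposite to (1). Arlot and Bach (2011, sec. 3.2 and remark 7) caution that $T$ and $V$ need not be of the same order for general linear smoothers, and note that a bound on $T/V$ would sharpen their oracle inequality. Control of $T^2/(nV)$ is likewise needed in the theory of GCV (Craven and Wahba 1979; Golub, Heath, and Wahba 1979; Li 1986). For local polynomials under arbitrary designs, the only available bound appears to be the Cauchy–Schwarz inequality $T^2\le nV$, which permits ratios of order $\sqrt n$.

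This article settles the question for the kernels in Condition (A) of the Appendix, which include the Epanechnikov, biweight, triweight, and tricube kernels. There are three findings.

1. With one predictor, (1) cannot be reversed up to a constant. The largest value of $T/V$ is asymptotic to $[\log n/\{2(p+1)\log\log n\}]^{1/2}$. Extremal designs are constructed, and the matching upper bound covers every design on which the fit is defined.
2. In varying-coefficient models, the Cauchy–Schwarz bound, adjusted for the functions that the smoother reproduces, is exact for every sample size. The two models have the same limiting ratio under regular designs, but their worst cases are of very different orders.
3. With one predictor, the condition $T/n\to0$ by itself makes the relative bias of GCV vanish, at a rate identified exactly. In varying-coefficient models it does not.

Sections 2, 3, and 4 present these results in turn, and Section 5 discusses their scope. Conditions and proofs are collected in the Appendix.

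## 2. NONPARAMETRIC REGRESSION MODEL

### 2.1 Degrees of Freedom of the Local Polynomial Smoother

Let $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, with real design points $x_i$, ties allowed. Given the design, the errors are uncorrelated with mean 0 and variance $\sigma^2>0$. The fitted value at $x_i$ is $\hat Q(x_i)$, where $\hat Q$ minimizes

$$\sum_{j=1}^n\{Y_j-Q(x_j)\}^2K\{(x_j-x_i)/h\}$$

over the space $\mathcal P$ of polynomials of degree at most $p$ (Fan and Gijbels 1996). Write $\mathbf S_h$ for the smoother matrix, $T=\operatorname{tr}(\mathbf S_h)$, and $V=\operatorname{tr}(\mathbf S_h^T\mathbf S_h)$.

Under the conditions of Zhang (2003, thm. 1), $T/V$ tends to $\mathcal K(0)/\mathcal K*\mathcal K(0)$, where $\mathcal K$ is the equivalent kernel. This limit is 1.25 for local linear fitting with the Epanechnikov kernel.

### 2.2 The Largest Ratio

For $\xi>e^e$, define the increasing function

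$$\psi(\xi)=\left\{\frac{\log\xi}{2(p+1)\log\log\xi}\right\}^{1/2}.$$

**Theorem 1.** Fix $p\ge0$ and a kernel satisfying (A1); see the Appendix.

(a) For each $\gamma>0$ there is a $\xi_0=\xi_0(K,p,\gamma)$ such that

$$T\le(1+\gamma)\,V\,\psi\big(\max\{n/V,\ \xi_0\}\big) \tag{2}$$

for every $n$ and every design and bandwidth satisfying (A2).

(b) For all large $n$ there are $n$ distinct points of $[0,1]$ and a bandwidth $h_n\asymp\log\log n/\log n$, satisfying (A2), for which

$$T=\{2(p+1)+o(1)\}\psi(n),\qquad V=2(p+1)+o(1). \tag{3}$$

(c) There are smooth, strictly positive densities $f_n$ on $[0,1]$ with the following property. For a random sample of size $n$ from $f_n$ and the same $h_n$, (A2) holds with probability tending to 1, and (3) holds with $o_P(1)$ in place of $o(1)$.

Because $V\ge1$, parts (a) and (b) give

$$\sup\frac{\operatorname{tr}(\mathbf S_h)}{\operatorname{tr}(\mathbf S_h^T\mathbf S_h)}=\{1+o(1)\}\left\{\frac{\log n}{2(p+1)\log\log n}\right\}^{1/2}, \tag{4}$$

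where the supremum is over designs of size $n$ and bandwidths satisfying (A2). The supremum of $(2T-V)/V$ is asymptotically twice as large.

Placing several copies of a design more than $h$ apart multiplies $n$, $T$, and $V$ by the same integer. Hence (2) is also sharp for fits with many DFs, as $n/V\to\infty$.

### 2.3 Extremal Designs

The designs in part (b) resemble a stepped mountain. Observations are stacked at sites about $h/(p+1)$ apart. The $p+1$ summit sites carry the most observations. Along $L$ sites on either side, the count drops by a factor of about $\log n$ at each step, so $n$ observations allow $L\sim\log n/\log\log n$.

The window of a site on a slope contains $p+1$ heavier sites. The farthest lies almost at the edge of the window, where a small displacement changes the kernel weight by a large factor. Its position can therefore be tuned so that the slope site contributes a prescribed small amount $s$ to $T$ and only about $s^2$ to $V$. The summit contributes about $p+1$ to both. Thus

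$$\frac TV\approx\frac{p+1+2Ls}{p+1+2Ls^2},$$

and the best choice of $s$ gives (4).

The main work is to show that no design does better. The matrix $\mathbf S_h$ is not symmetric, its entries may have either sign, and design points may cluster at many scales. The proof shows that every pair of slopes must be paid for by nearly $p+1$ units of $V$. It also shows that, while the counts on a slope grow by a factor of nearly $\log n$, the relevant part of $\mathbf S_h$ behaves like a matrix of rank one.

### 2.4 The Role of the Edge of the Window

Two elementary bounds locate the source of the gap. First, if $K\ge cK(0)$ wherever $K>0$, then $T\le V/c$ for every design. In particular, $T=V$ for the uniform kernel. Second, if $K$ satisfies (A1) and is nonincreasing on $[0,1]$, then

$$\operatorname{tr}(\mathbf S_{h/c})\le\frac{K(0)}{K(c)}\operatorname{tr}(\mathbf S_h^T\mathbf S_h),\qquad 0<c<1. \tag{5}$$

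The divergence in (4) therefore requires that the kernel take arbitrarily small positive values and that the two DFs be compared at nearly the same bandwidth. The speed at which the kernel vanishes has no first-order effect.

## 3. VARYING-COEFFICIENT MODEL

Now let $Y_i=\sum_{l=1}^da_l(U_i)X_{li}+\varepsilon_i$ with a scalar index $U_i$ (Hastie and Tibshirani 1993). At $U_i$, minimize

$$\sum_{j=1}^n\Big\{Y_j-\sum_{l=1}^dQ_l(U_j)X_{lj}\Big\}^2K\{(U_j-U_i)/h\}$$

over $Q_1,\dots,Q_d\in\mathcal P$. The fitted value is $\sum_l\hat Q_l(U_i)X_{li}$. Denote the smoother matrix by $\widetilde{\mathbf S}_h$ and its DFs by $\widetilde T$ and $\widetilde V$, and put $\nu=d(p+1)$.

Zhang (2003, eq. 46 and thm. 3) showed that $\nu\le\widetilde V\le\widetilde T$, and that under regular designs $\widetilde T/\widetilde V$ has the same limit as $T/V$. The agreement does not extend to the worst case.

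**Theorem 2.** Assume (A1), and let $n>\nu$. Every design and bandwidth satisfying (A2) obey

$$\widetilde V\ge\nu+\frac{(\widetilde T-\nu)^2}{n-\nu}. \tag{6}$$

Conversely, for each $s\in(0,1)$, the diagonal matrix with $\nu$ entries equal to 1 and $n-\nu$ entries equal to $s$ is a limit of such smoother matrices. Consequently,

$$\sup\frac{\widetilde T}{\widetilde V}=\frac12\left[1+\Big\{\frac{n}{d(p+1)}\Big\}^{1/2}\right], \tag{7}$$

where the supremum is over all $U_i$, $X_{li}$, and $h$ satisfying (A2).

These diagonal matrices give equality in (6), so (6) is sharp throughout the range $\nu<\widetilde T<n$. For example, with $n=400$, $d=2$, and $p=1$, the supremum is 5.5, against the limit 1.25 for the Epanechnikov kernel.

The contrast with Theorem 1 has a simple cause. In Section 2 a site can be made heavy only by spending observations on it. Here one observation with a large covariate value has the same effect.

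## 4. GENERALIZED CROSS-VALIDATION

Let $\mathbf y$ and $\mathbf m$ be the vectors of responses and of their means, and put $\tau=T/n<1$. The criterion $\mathrm{GCV}=n^{-1}\|\mathbf y-\mathbf S\mathbf y\|^2/(1-\tau)^2$ is intended to estimate $\sigma^2+\mathcal R$, where $\mathcal R=n^{-1}E\|\mathbf S\mathbf y-\mathbf m\|^2$. Expectations are conditional on the design.

Because $n^{-1}E\|\mathbf y-\mathbf S\mathbf y\|^2=\mathcal R+\sigma^2(1-2\tau)$, the relative bias is

$$\Delta=\frac{E(\mathrm{GCV})-\sigma^2-\mathcal R}{\mathcal R}=\frac{2\tau-\tau^2-\sigma^2\tau^2/\mathcal R}{(1-\tau)^2}. \tag{8}$$

This identity underlies the GCV theorem of Golub et al. (1979), by which $\Delta\to0$ if both $T/n\to0$ and $T^2/(nV)\to0$. The next result shows that the second condition is redundant in one model and indispensable in the other.

**Theorem 3.** Fix $p$ and $d$, and assume Condition (A).

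(a) In the model of Section 2, as $\mu\to0$,

$$\sup|\Delta|=\{1+o(1)\}\,\mu\left\{\frac{\log(1/\mu)}{2(p+1)\log\log(1/\mu)}\right\}^{1/2}.$$

The supremum is over all $n$, $m$, $\sigma^2$, designs, and bandwidths with $T/n\le\mu$.

(b) In the model of Section 3, let $\mu_n\to0$ be positive with $n\mu_n^2\to\infty$. There are designs and bandwidths with $\widetilde T/n\sim\mu_n$ for which $\Delta\to-1$ when the coefficient functions are 0.

In part (b) the risk consists entirely of variance, and the expected GCV score registers a vanishing fraction of it.

## 5. DISCUSSION

The results mark how far the relations between DFs in Zhang (2003) can be freed from assumptions on the design. With one predictor, proportionality of $T$ and $V$ fails, but only by a very slowly growing factor. With varying coefficients, nothing beyond (6) holds unless the design is restricted.

Several limitations should be noted. Theorem 1 is asymptotic, $\xi_0$ has not been evaluated, and $\psi(n)$ should not be used as a numerical approximation at ordinary sample sizes. The extremal designs, including the densities $f_n$, change with $n$, so there is no conflict with limit theorems for a fixed density. The examples in Theorem 2 use covariates of widely differing magnitudes and no intercept. Theorem 3 concerns the mean of the GCV score, not the behavior of its minimizer. Kernels of unbounded support and multivariate smoothing variables are not covered.

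## APPENDIX: PROOFS OF MAIN RESULTS

### Condition (A)

(A1) $K$ is continuous and symmetric, positive on $(-1,1)$, and 0 elsewhere, with $K(u)\le K(0)$ for all $u$.

(A2) Each of the $n$ local least squares problems has a unique solution. In Section 2 this means that every interval $(x_i-h,x_i+h)$ contains at least $p+1$ distinct design points.

Under (A1), the designs satisfying (A2) for a given $h$ form an open set, on which the smoother matrix is continuous.

### Notation and Preliminary Bounds

Rescale so that $h=1$. Put $w=K/K(0)$, $w_{ij}=w(x_j-x_i)$, and $W_i=(x_i-1,x_i+1)$. By the normal equations, the entries of $\mathbf S_h$ are $S_{ij}=w_{ij}P_i(x_j)$, where $P_i\in\mathcal P$ is determined by

$$\sum_jw_{ij}P_i(x_j)Q(x_j)=Q(x_i),\qquad Q\in\mathcal P. \tag{A.1}$$

Taking $Q=P_i$, the contributions of row $i$ to $T$ and $V$ are

$$s_i=P_i(x_i)=\sum_jw_{ij}P_i(x_j)^2,\qquad v_i=\sum_jw_{ij}^2P_i(x_j)^2, \tag{A.2}$$

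so that $0<v_i\le s_i$.

For $A\subset\mathbb R$, write $\|g\|_A^2=\sum_{x_j\in A}g(x_j)^2$ and $V(A)=\sum_{x_i\in A}v_i$. For an interval $I$, write $|Q|_I=\sup_I|Q|$. Positive constants $c,C$ depend only on $K$ and $p$, unless a subscript shows further dependence. From (A.1) and the Cauchy–Schwarz inequality,

$$\|Q\|_A^2\le V(A)\,\|Q\|_{A+(-1,1)}^2,\qquad Q\in\mathcal P. \tag{A.3}$$

Because $w$ is bounded away from 0 on $[-1+\delta,1-\delta]$,

$$\|P_i\|^2_{[x_i-1+\delta,\ x_i+1-\delta]}\le C_\delta v_i. \tag{A.4}$$

The information carried by the design points in $A$ is measured by

$$\Phi(A)=\inf\{\|Q\|_A^2:\ Q\text{ is monic of degree }p\}.$$

This is nondecreasing in $A$, and for $p=0$ it is the number of observations in $A$. Both $\Phi$ and the kernel polynomials $P_i$ are classical objects in the theory of orthogonal polynomials (Szegő 1975).

Suppose that $A$ lies in a compact interval $I$. Moving a complex root of $Q$ to the nearest point of $I$ does not increase $|Q(y)|$ for $y\in I$. Hence the infimum is attained by a polynomial with all of its roots in $I$.

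**Lemma A.1.**

1. If $A\subset I$, where $I$ is a compact interval of length between 1 and 5, then $\Phi(A)|Q|_I^2\le C\|Q\|_A^2$ for all $Q\in\mathcal P$.
2. For every smooth function $g$,
$$\Big|\sum_jS_{ij}g(x_j)-g(x_i)\Big|\le\sup_{W_i}|g^{(p+1)}|\ \{v_i\Phi(W_i)\}^{1/2}.$$
3. If $A$ is an interval of length 1, then $\sum_{x_i\in A}s_i\le CV(A)^{1/2}$.

*Proof.* For part 1, center $I$ at 0 and write $Q(y)=q\prod_k(y-\zeta_k)$. Then $|Q|_I\le C|q|\prod_k(1+|\zeta_k|)$. Let $z_k$ be the point of $I$ nearest to $\zeta_k$. For $y\in I$,

$$(1+|\zeta_k|)\,|y-z_k|\le C|y-\zeta_k|.$$

Indeed, $|y-z_k|\le|y-\zeta_k|$ suffices when $|\zeta_k|\le6$, and otherwise $|y-\zeta_k|\ge(1+|\zeta_k|)/2$. The monic polynomial $Q_1(y)=y^{p-\deg Q}\prod_k(y-z_k)$ therefore satisfies $|Q|_I|Q_1(y)|\le C|Q(y)|$ on $I$, which proves part 1.

For part 2, let $Q$ attain $\Phi(W_i)$ and have its roots in the closure of $W_i$. Let $Q_0\in\mathcal P$ be the Hermite interpolant of $g$ at $x_i$ and these $p$ roots. The remainder formula gives $|g-Q_0|\le\sup_{W_i}|g^{(p+1)}|\,|Q|$ on $W_i$. By (A.1), $\sum_jS_{ij}Q_0(x_j)=g(x_i)$. The Cauchy–Schwarz inequality completes the argument.

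For part 3, it suffices to treat each half $A'$ of $A$. Let $l_i$ be the leverages of unweighted regression on $\mathcal P$ using the observations in $A'$, so that $\sum l_i\le p+1$. By (A.4), $s_i=P_i(x_i)\le l_i^{1/2}\|P_i\|_{A'}\le C(l_iv_i)^{1/2}$. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 1(a)

Fix $\epsilon\in(0,1/7]$, small enough for Lemma A.2 below. Let $\xi$ be any number with $n\le\xi V$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\xi\to\infty$ with $\epsilon$ fixed, uniformly in $n$ and in the design. It suffices to prove

$$T\le\big[\{(1-\epsilon)(1-4\epsilon)\}^{-1/2}+o(1)\big]V\psi(\xi). \tag{A.5}$$

For each integer $k$, let cell $k$ be $[k,k+1)$, and let $N_k$ be its number of observations. Call the cell *cheap* if $V([k,k+1))\le\epsilon$, and *costly* otherwise. There are at most $V/\epsilon$ costly cells. Let $V_c$ be their total contribution to $V$.

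For a cheap cell, (A.3) with $Q=1$ gives $N_k\le\epsilon(N_{k-1}+N_k+N_{k+1})$. Hence

$$\max(N_{k-1},N_{k+1})\ge3N_k. \tag{A.6}$$

An *ascent* is a maximal string of consecutive nonempty cheap cells $k=\alpha,\dots,\beta$, each satisfying $N_{k+1}\ge3N_k$. A *descent* is defined by reflection, and all statements about ascents apply to descents.

By (A.6), every nonempty cheap cell belongs to an ascent or a descent. An ascent and a descent can share only an end cell. The cell $\beta+1$ following an ascent is costly, since otherwise (A.6) would extend the ascent. Thus there are at most $V/\epsilon$ ascents.

Call an ascent *long* if it has more than 20 cells. Its *inner* cells are those other than the first 10 and the last 10, and its *height* is $H=\log(N_{\beta-1}/N_{\alpha+1})$.

**Lemma A.2.** The following statements hold when $\epsilon$ is below a constant depending only on $p$.

1. If cells $k-1,k,k+1$ are cheap, then $N_k\le C\epsilon\,\Phi([k-2,k+3))$.
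2. For an ascent $\alpha,\dots,\beta$, a real number $y\in[\alpha+6,\beta+1)$, and $Q\in\mathcal P$,
$$\|Q\|_{[\alpha,y]}\le\|Q\|_{(y,y+1)}.$$

*Proof.* Let $g$ be a translate of a fixed smooth function, equal to 1 on cell $k$ and to 0 outside $A=[k-1,k+2)$. For $x_i\in A$, part 2 of Lemma A.1 gives

$$|g(x_i)|\le v_i^{1/2}\big\{\|g\|_A+C\,\Phi([k-2,k+3))^{1/2}\big\}.$$

Sum the squares over $x_i\in A$. Because $V(A)\le3\epsilon\le3/7$ and $N_k\le\|g\|_A^2$, part 1 follows.

For part 2, put $k=\lfloor y\rfloor-3$, $I=[k-2,k+3]$, and $A=[k-2,y]$. On a cell $j$ with $\alpha\le j\le k-3$, one has $|Q|\le C(k-j)^p|Q|_I$ and $N_j\le3^{j-k}N_k$. Part 1 of this lemma and part 1 of Lemma A.1 yield

$$\|Q\|^2_{[\alpha,k-2)}\le CN_k|Q|_I^2\le C\epsilon\|Q\|_A^2.$$

The set $A$ meets six cells, all cheap, and $k-3\ge\alpha$. By (A.3),

$$\|Q\|_A^2\le6\epsilon\big\{\|Q\|^2_{[\alpha,k-2)}+\|Q\|_A^2+\|Q\|^2_{(y,y+1)}\big\}.$$

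For small $\epsilon$, these two inequalities imply part 2. ∎

The next lemma charges the heights of the ascents to the costly cells.

**Lemma A.3.** The heights of the long ascents satisfy

$$\sum H\le\Big\{\frac{V_c}{(p+1)(1-4\epsilon)}+o(V)\Big\}\log\xi.$$

*Proof.* Put $B=(\log\xi)^{2p+1}$. For $u\ge0$, let $\mathcal N(u)$ be the number of long ascents with $BN_{\alpha+1}\le e^u\le N_{\beta-1}$. Then

$$\sum H\le\frac V\epsilon\log B+\int_0^\infty\mathcal N(u)\,du.$$

Because $\mathcal N(u)\le ne^{-u}\le\xi Ve^{-u}$, the integral over $u>\log\xi$ is at most $V$. It therefore suffices to show that, for large $\xi$ and every $u$,

$$\mathcal N(u)\le\frac{V_c}{(p+1)(1-4\epsilon)}+\frac V\xi. \tag{A.7}$$

Fix $u$, and call a cell *small* if its count is at most $e^u/B$. For an ascent counted by $\mathcal N(u)$, cells $\alpha$ and $\alpha+1$ are small, whereas cells $\beta-1,\beta,\beta+1$ are not. Let $\omega$ be the first index beyond $\beta$ for which cells $\omega-1$ and $\omega$ are both small. Put $J=[\alpha,\omega+1)$ and $J'=[\alpha+1,\omega)$, and let $E$ be the union of the costly cells in $J'$.

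If the next counted ascent begins at $\alpha'$, then $\omega\le\alpha'+1$. The sets $J'$ are therefore disjoint. At most $n/\xi^2\le V/\xi$ of them contain a cell with more than $\xi^2$ observations. To prove (A.7), it is enough to show for each of the others that

$$V(E)\ge(p+1)(1-4\epsilon). \tag{A.8}$$

One may assume that $V(E)<p+1$, so that $E$ has fewer than $(p+1)/\epsilon$ cells. Start at a nonempty cheap cell of $J'$, and repeatedly move to a neighbor with at least three times the count, as (A.6) permits. Within $2\log\xi+1$ steps this reaches $E$ or an end cell of $J$. Moreover, of any two consecutive cells among $\alpha,\dots,\omega-1$, at least one is nonempty. Hence $J$ has length $O(\log\xi)$.

Let $Q\in\mathcal P$ and $I=[\beta-3,\beta+2]\subset J$. Part 1 of Lemma A.2 with $k=\beta-1$, together with part 1 of Lemma A.1, gives

$$\|Q\|_J^2\ge ce^u|Q|_I^2.$$

In particular, $\|\cdot\|_J$ is a norm on $\mathcal P$. The two end cells of $J$ are small, so they contribute at most $(e^u/B)\,O\{(\log\xi)^{2p}\}\,|Q|_I^2$ to $\|Q\|_J^2$. For large $\xi$ this is at most $\epsilon\|Q\|_J^2$. By (A.3), the cheap cells of $J'$ together contribute at most $3\epsilon\|Q\|_J^2$. Thus

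$$\|Q\|_E^2\ge(1-4\epsilon)\|Q\|_J^2.$$

Choose a basis $Q_0,\dots,Q_p$ of $\mathcal P$ that is orthonormal for $\|\cdot\|_J$. If $x_i\in E$, then $W_i\subset J$, so (A.1) and Bessel's inequality give $v_i\ge\sum_rQ_r(x_i)^2$. Summation over $x_i\in E$ proves (A.8). ∎

Now put

$$\eta=\frac{\log\log\xi}{(\log\xi)^{1/2}},\qquad R=\frac{\log\xi}{(\log\log\xi)^3}.$$

Then $1/\eta=o\{\psi(\xi)\}$, $\eta^2R\to0$, and $\log R\sim\log\log\xi$. Call row $i$ *steep* if $v_i<\eta s_i$ and $x_i$ lies in an inner cell of a long ascent or descent.

**Lemma A.4.** For large $\xi$, the steep rows of a long ascent of height $H$ can be divided into at most $H/\log R+O(1)$ groups $G$, each satisfying

$$(1-\epsilon)\Big(\sum_{i\in G}s_i\Big)^2\le\sum_{i\in G}v_i. \tag{A.9}$$

*Proof.* Let $\theta\in(0,1/4]$ be a small constant, to be chosen in terms of $\epsilon$, $K$, and $p$. Put $\delta=\theta^{4p+2}$, and define

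$$\pi_i=|P_i|_{W_i},\qquad b_i=v_i/\pi_i^2,\qquad F(y)=\Phi([\alpha,y)).$$

*Step 1: bounds on $b_i$.* Every steep row of the ascent satisfies

$$c_\delta F(x_i+1-\delta)\le b_i\le C\eta^2\Phi(W_i)\le C\eta^2F(x_i+1). \tag{A.10}$$

For the first inequality, let $A=(x_i-\frac12,\ x_i+1-\delta)$. Part 2 of Lemma A.2 with $y=x_i-\frac12$ gives $F(x_i+1-\delta)\le2\Phi(A)$. Part 1 of Lemma A.1 and (A.4) give $\Phi(A)\pi_i^2\le C_\delta v_i$.

For the second, fix a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=0$, and $\chi=1$ outside $(-\frac12,\frac12)$. Let $g(y)=\chi(y-x_i)P_i(y)$. Then $g(x_i)=0$ and $\sup_{W_i}|g^{(p+1)}|\le C\pi_i$. By (A.2), (A.4), and steepness,

$$\sum_jS_{ij}g(x_j)\ge s_i-Cv_i\ge s_i/2.$$

Part 2 of Lemma A.1 now gives $s_i^2\le C\pi_i^2v_i\Phi(W_i)$, that is, $b_i\le C(v_i/s_i)^2\Phi(W_i)$. The last inequality in (A.10) is monotonicity of $\Phi$.

*Step 2: grouping.* For $x_i$ in an inner cell, part 1 of Lemma A.2 gives $F(x_i+1-\delta)\ge\Phi([\alpha,\alpha+5))\ge cN_{\alpha+1}$. Also $\Phi(W_i)\le CN_{\beta-1}$. By (A.10), the numbers $\log b_i$ lie in an interval of length $H+O(1)$. Group the rows by the value of $\lfloor\log b_i/\log R\rfloor$. This gives the stated number of groups.

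Let $i$ and $j$ belong to one group, so that $R^{-1}\le b_j/b_i\le R$. If $x_j\ge x_i+\delta$, then (A.10) gives $b_j\ge c_\delta F(x_i+1)\ge c_\delta\eta^{-2}b_i$. This is impossible for large $\xi$, because $\eta^2R\to0$. Hence $|x_i-x_j|<\delta$.

*Step 3: separation of roots.* The polynomials $P_i$ and $P_j$ have at most $2p$ complex roots between them. One of the annuli

$$\{\zeta:\ \theta^{2r+2}<|\zeta-x_i|\le\theta^{2r}\},\qquad r=0,\dots,2p,$$

therefore contains none. For that $r$, put $\rho=\theta^{2r+1}$ and $I=[x_i-\rho,x_i+\rho]$. Note that $|x_j-x_i|\le\theta\rho$, and that $I$ lies within distance $\frac12$ of both points.

For $l\in\{i,j\}$, factor $P_l=A_lE_l$. Here $A_l$ is monic, of degree $e_l$, and carries the roots within distance $\theta\rho$ of $x_i$. The roots of $E_l$ are farther than $\rho/\theta$ from $x_i$. Both factors are real, and

$$
\begin{aligned}
E_l(y)&=E_l(x_i)\{1+O(\theta)\}, &&y\in I,\\
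A_l(y)&=(y-x_i)^{e_l}\{1+O(\theta)\}, &&y\notin I.
\end{aligned}\tag{A.11}
$$

The constants in the terms $O(\theta)$, here and below, depend only on $p$. Furthermore,

$$c_\theta|E_l(x_i)|\le\pi_l\le C_\theta|E_l(x_i)|. \tag{A.12}$$

The lower bound follows by evaluating $P_l$ at $x_i+\rho$. The upper bound follows from $|A_l|\le3^p$ and $|E_l|\le(1+2/\rho)^p|E_l(x_i)|$ on $W_l$.

*Step 4: exchange of factors.* Suppose that $e_i\ge e_j$, and consider

$$Q(y)=(y-x_i)^{e_i-e_j}A_j(y)E_i(y).$$

It has the same degree as $P_i$, so $Q(x_i)=\sum_kw_{ik}P_i(x_k)Q(x_k)$ by (A.1).

Outside $I$, (A.11) gives $Q=\{1+O(\theta)\}P_i$. By (A.2) and (A.4), the terms with $x_k\notin I$ therefore sum to $\{1+O(\theta)\}\{s_i-O(v_i)\}$.

On $I$, (A.11) and (A.12) give $|Q|\le C_\theta(\pi_i/\pi_j)|P_j|$. By the Cauchy–Schwarz inequality and (A.4), the remaining terms total at most

$$C_\theta\frac{\pi_i}{\pi_j}(v_iv_j)^{1/2}=C_\theta v_i(b_j/b_i)^{1/2}\le C_\theta\,\eta R^{1/2}s_i=o(s_i)$$

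in absolute value. Thus, for large $\xi$, $Q(x_i)=\{1+O(\theta)\}P_i(x_i)\ne0$. This forces $e_i=e_j$ and $A_j(x_i)=\{1+O(\theta)\}A_i(x_i)$.

Outside $I$ one has $y-x_j=(y-x_i)\{1+O(\theta)\}$. The same argument therefore applies to row $j$ and the polynomial $(y-x_j)^{e_j-e_i}A_iE_j$ when $e_j\ge e_i$. In all cases, then, $e_i=e_j$ and

$$A_j(x_i)=\{1+O(\theta)\}A_i(x_i),\qquad A_i(x_j)=\{1+O(\theta)\}A_j(x_j).$$

Together with the first line of (A.11), these relations yield

$$S_{ij}S_{ji}=w_{ij}^2P_i(x_j)P_j(x_i)=w_{ij}^2\{1+O(\theta)\}s_is_j.$$

Because $|x_i-x_j|<\delta$ and $w$ is continuous with $w(0)=1$, one can choose $\theta$ so that $S_{ij}S_{ji}\ge(1-\epsilon)s_is_j$. Sum over $i,j\in G$ and use $S_{ij}S_{ji}\le(S_{ij}^2+S_{ji}^2)/2$ to obtain (A.9). ∎

To finish the proof of (A.5), divide the rows into three classes.

First, only $O(V)$ nonempty cells fail to be inner cells of a long ascent or descent. By part 3 of Lemma A.1 and the Cauchy–Schwarz inequality, their rows contribute $O(V)$ to $T$.

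Second, the rows in inner cells that are not steep contribute at most $V/\eta=o\{V\psi(\xi)\}$.

Third, by Lemmas A.3 and A.4, applied to ascents and to descents, the steep rows form at most

$$\Gamma=\Big\{\frac{2V_c}{(p+1)(1-4\epsilon)}+o(V)\Big\}\frac{\log\xi}{\log\log\xi}$$

groups. These rows lie in cheap cells, so their $v_i$ total at most $V-V_c$. By (A.9) and the Cauchy–Schwarz inequality, they contribute at most $\{\Gamma(V-V_c)/(1-\epsilon)\}^{1/2}$ to $T$. Because $V_c(V-V_c)\le V^2/4$, (A.5) follows. ∎

### Proof of Theorem 1(b) and (c)

The construction is given for real masses, so that it also serves for Theorem 2. Let $L\ge0$ be an integer and let $M\to\infty$. Let $a$ be bounded away from 0, with $a/M\to0$. Assign masses

$$n_0,\dots,n_p\ge M^{L+1},\qquad n_{-j}=n_{p+j}=M^{L+1-j}\quad(1\le j\le L).$$

The summit sites are $z_k=k/(p+1)$ for $0\le k\le p$. For $k=-1,\dots,-L$ in turn, put $z_k=z_{k+p+1}-u_k$, where $u_k$ is the largest solution in $(0,1)$ of

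$$w(u_k)\,n_{k+p+1}=a\,n_k. \tag{A.13}$$

Define $z_{p+1},\dots,z_{p+L}$ by the reflected rule.

Because $an_k/n_{k+p+1}\le a/M\to0$, these solutions exist for large $M$, and $u_k\to1$ uniformly in $k$. They are all equal for $k\le-p-2$. The gaps $g_k=z_{k+1}-z_k$ satisfy $g_{-1}=u_{-1}-p/(p+1)$ and $g_k=g_{k+p+1}+u_k-u_{k+1}$ for $k\le-2$. At most $p+1$ of the differences $u_k-u_{k+1}$ are nonzero. Hence every gap is $1/(p+1)+o(1)$, uniformly in $k$ and $L$.

**Lemma A.5.** For $k<0$, let $P\in\mathcal P$ satisfy

$$\sum_ln_lw(z_l-z_k)P(z_l)Q(z_l)=Q(z_k),\qquad Q\in\mathcal P.$$

Then, uniformly in $k$ and $L$,

$$n_kP(z_k)=\frac{1+o(1)}{1+a},\qquad \sup_{|y-z_k|\le1}|P(y)|=O\Big(\frac1{an_k}\Big),$$

and $n_lw(z_l-z_k)P(z_l)=O(1)$ for $l>k$. The reflected statements hold for $k>p$. The conclusions persist if the sites are kept fixed and the masses are multiplied by factors tending uniformly to 1.

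*Proof.* The sites to the right of $z_k$ in its window are exactly $z_{k+1},\dots,z_{k+p+1}$. Their Lagrange polynomials $\ell_1,\dots,\ell_{p+1}$ are uniformly bounded on the window. Put $\boldsymbol\ell=(\ell_1(z_k),\dots,\ell_{p+1}(z_k))^T$. The gaps are asymptotically equal, so $\ell_{p+1}(z_k)\to(-1)^p$.

In this basis the weighted Gram matrix is

$$\mathbf G=\mathbf D+n_k\boldsymbol\ell\boldsymbol\ell^T+\mathbf E.$$

The diagonal matrix $\mathbf D$ comes from the sites on the right. Its first $p$ entries are at least $cMn_k$, and its last is $\{1+o(1)\}an_k$ by (A.13). The nonnegative definite matrix $\mathbf E$ comes from the sites on the left and has norm $O(n_k/M)$. It follows that

$$q:=n_k\boldsymbol\ell^T(\mathbf D+\mathbf E)^{-1}\boldsymbol\ell=\{1+o(1)\}/a.$$

The Sherman–Morrison formula gives $n_kP(z_k)=n_k\boldsymbol\ell^T\mathbf G^{-1}\boldsymbol\ell=q/(1+q)$.

The coefficient vector of $P$ is $\mathbf G^{-1}\boldsymbol\ell$, which is $O\{1/(an_k)\}$ because $\mathbf G\ge\mathbf D$. Finally, the numbers $n_lw(z_l-z_k)P(z_l)$ for $k<l\le k+p+1$ are the entries of

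$$\mathbf D\mathbf G^{-1}\boldsymbol\ell=\boldsymbol\ell-(\mathbf G-\mathbf D)\mathbf G^{-1}\boldsymbol\ell=O(1).$$

None of these estimates is affected by factors $1+o(1)$ in the masses. ∎

Given $n$, take $M=\lceil\log n\rceil$, and let $L$ be the largest integer with $(p+3)M^{L+1}\le n$. Put $a=\{2L/(p+1)\}^{1/2}$. Then $L\sim\log n/\log\log n$ and $L/M\to0$. The slope masses total at most $2M^{L+1}$, so integer summit masses can be chosen to make $\sum_kn_k=n$. Place $n_k$ observations at $z_k$. Condition (A2) holds with $h=1$.

By Lemma A.5, each slope site contributes $\{1+o(1)\}/a$ to $T$. Its contribution to $V$ is

$$n_k\sum_ln_lw(z_l-z_k)^2P(z_l)^2=\frac{1+o(1)}{a^2}+O(1/M).$$

Here the term $l=k$ gives the leading part. Each heavier site in the window gives $O(n_k/n_l)$, and the lighter sites together give $O\{1/(a^2M)\}$.

For an observation at a summit site $z_k$, (A.2) gives $s_i\ge n_ks_i^2$. Each summit site therefore contributes at most 1 to $T$ and at most 1 to $V$. Consequently,

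$$T=\{1+o(1)\}\frac{2L}a=\{2(p+1)+o(1)\}\psi(n),$$

$$V\le p+1+\{1+o(1)\}\frac{2L}{a^2}+O(L/M)=2(p+1)+o(1).$$

Part (a) supplies the matching lower bound on $V$.

The sites span an interval of length of order $L$, so mapping them into $(0,1)$ gives $h_n\asymp1/L$. By continuity, ties can be broken with arbitrarily small changes in $T$ and $V$. This proves (b).

For (c), first sample from the law giving probability $n_k/n$ to the rescaled site $z_k$. Because $\sum_k1/n_k=O(1/M)$, Chebyshev's inequality shows that the observed counts are $n_k\{1+o_P(1)\}$ uniformly in $k$. The preceding calculation therefore applies. Hence, for some $\gamma_n\to0$, the sample lies with probability tending to 1 in the set of designs on which (A2) holds and both $T/\psi(n)$ and $V$ differ from $2(p+1)$ by less than $\gamma_n$.

This set is open. For each $n$, the discrete law is a weak limit of laws with smooth positive densities on $[0,1]$. By the portmanteau theorem, one such density $f_n$ lowers the probability of the set by at most $1/n$. ∎

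### Proof of the Bounds in Section 2.4

The bound $T\le V/c$ is immediate from (A.2). For (5), let $P_i'$ and $s_i'$ correspond to the bandwidth $1/c$. Its weights are at least $w(c)$ on $W_i$, so $\|P_i'\|_{W_i}^2\le s_i'/w(c)$. By (A.1),

$$s_i'=\sum_jS_{ij}P_i'(x_j)\le\{v_is_i'/w(c)\}^{1/2}.$$

Thus $s_i'\le v_i/w(c)$, and summation gives (5). ∎

### Proof of Theorem 2

The matrix $\widetilde{\mathbf S}_h$ fixes every vector with entries $\sum_lQ_l(U_i)X_{li}$, $Q_l\in\mathcal P$. By (A2), these vectors form a space of dimension $\nu$. Extend an orthonormal basis of that space to one of $\mathbb R^n$. In this basis, $\nu$ diagonal entries of $\widetilde{\mathbf S}_h$ equal 1, and the others sum to $\widetilde T-\nu$. Because $\widetilde V$ is at least the sum of the squared diagonal entries, (6) follows.

For the converse, first let $d=1$. Use the summit and left slope of the preceding construction, with $L=n-p-1$, $a=1/s-1$, and all summit masses equal to $M^{L+1}$. Place one observation at each site, with $U_k=z_k$ and $X_k=n_k^{1/2}$. Let $M\to\infty$ with $n$ fixed. With $P$ defined for site $k$ by the equation in Lemma A.5,

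$$\widetilde{\mathbf S}_h(k,l)=(n_kn_l)^{1/2}w(z_l-z_k)P(z_l).$$

For $k<0$, the lemma shows that the diagonal entry tends to $1/(1+a)=s$. The entries with $l>k$ are $O\{(n_k/n_l)^{1/2}\}$, and those with $l<k$ are $O\{(n_l/n_k)^{1/2}\}$. Both are $O(M^{-1/2})$.

For a summit row, divide all covariates by $M^{(L+1)/2}$, which leaves the smoother unchanged. The summit covariates become 1, and the others tend to 0. The limiting local problem is interpolation at the $p+1$ summit sites, all of which have positive weight. The row therefore tends to the corresponding unit vector.

For general $d$, divide the observations into $d$ sets whose sizes differ by at most 1. Each has at least $p+1$ members. Construct the sites for the largest size, and let each smaller set omit the leftmost site. In set $l$, give covariate $l$ the values above and let the other covariates be 0. Every window contains at least $p+1$ sites of each set, so (A2) holds. The smoother is block diagonal, and each block has the limit just found.

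Finally, the diagonal limits give equality in (6). Hence the supremum in (7) equals

$$\max_{0\le s\le1}\frac{\nu+(n-\nu)s}{\nu+(n-\nu)s^2}.$$

The maximum occurs at $s=\{1+(n/\nu)^{1/2}\}^{-1}$ and equals $\{1+(n/\nu)^{1/2}\}/2$. ∎

### Proof of Theorem 3

Put $r=T/V\ge1$. Because $\mathcal R\ge\sigma^2V/n$,

$$0\le\sigma^2\tau^2/\mathcal R\le\tau r, \tag{A.14}$$

with equality on the right when $m=0$.

Since $n/V=r/\tau$, Theorem 1(a) gives $r\le\{1+o(1)\}\psi(r/\tau)$ uniformly as $\tau\to0$. For small $\tau$ this implies $r\le(r/\tau)^{1/2}$, so $r\le1/\tau$. Substituting back gives $r\le2\psi(\tau^{-2})$, and hence $\log(r/\tau)\sim\log(1/\tau)$. Therefore $r\le\{1+o(1)\}\psi(1/\tau)$. The function $\tau\psi(1/\tau)$ is increasing near 0, so (8) and (A.14) give the upper bound in (a).

For the lower bound, take $m=0$ and the designs of Theorem 1(b), for which $\tau_n\sim2(p+1)\psi(n)/n$. Choose the first $n$ in this sequence with $\tau_n\le\mu$. Then $\tau_n\sim\mu$ and $r\sim\psi(n)\sim\psi(1/\mu)$. By (8), $\Delta\sim-\mu\psi(1/\mu)$.

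For (b), apply Theorem 2 with $s=\mu_n$, approximating the two DFs of the diagonal matrix to within 1. Then $\widetilde T\sim n\mu_n$ and $\widetilde V\sim n\mu_n^2$. With zero coefficient functions, $\sigma^2\tau^2/\mathcal R=\widetilde T^2/(n\widetilde V)\to1$, and (8) gives $\Delta\to-1$. ∎
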